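# Fair Top-$k$ Selection in Four Dimensions: Below Quadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fair top-$k$ selection asks for a linear scoring function that is as close as possible to a reference function and whose $k$ best candidates meet given bounds on every protected group. For polylogarithmic $k$ and constantly many groups, the best known running time in dimension $d\ge4$ is $\tilde O(n^{\lfloor d/2\rfloor})$. This matches the worst-case number of top-$k$ subsets, so no algorithm that visits them all can do better. We show that in four dimensions they need not all be visited. We give an exact randomized algorithm that runs in $O(n^{2-\varepsilon})$ time for an absolute constant $\varepsilon>0$. It allows real attributes, arbitrary ties, either disparity measure, and $o(\log n/\log\log n)$ groups. The analysis rests on a new extremal theorem: a simplicial $4$-polytope with $n$ vertices has only $O(n^{2-\gamma})$ pairwise edge-disjoint triangular faces, for a constant $\gamma>0$. We also show that in five dimensions the problem is as hard as finding $k$ collinear points in the plane, even with one group and constant $k$.

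## 1 Introduction

Many decisions are made by scoring $n$ candidates and keeping the best $k$. The score is usually a weighted sum of $d$ attributes. If a protected group is poorly represented among those selected, one remedy is to change the weights, so that everyone is still judged by the same rule [2, 4, 5].

**Example 1.** A committee awards twenty scholarships using four equally weighted marks. It wants at least eight women and at least five first-generation students among the winners. If equal weights fail, it looks for the nearest weights that succeed.

Cai [5, Theorem 4] solved this problem for constantly many groups and polylogarithmic $k$. The running time is $\tilde O(n)$ for $d\le3$ and $\tilde O(n^{\lfloor d/2\rfloor})$, in expectation, for fixed $d\ge4$. The algorithm traverses a level in a hyperplane arrangement. For $d=4$ that level can have quadratic size even for constant $k$, so the fourth attribute raises the cost from nearly linear to quadratic.

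### 1.1 Our contributions

We lower the exponent for $d=4$. With $n_p$ protected groups and $l$ linear restrictions on the weights, our algorithm (Theorem 3) takes time
$$n^{2-\varepsilon}\,(k+l)^{O(1)}\,(k+1)^{O(n_p)}.$$
This is truly subquadratic on every four-dimensional instance covered by [5, Theorem 4], and on instances with many more groups.

The saving comes from geometry. Theorem 2, the bound on edge-disjoint triangles, implies that a simple $4$-polytope of nearly quadratic size looks like a product of two polygons almost everywhere. The candidates relevant in a typical region then fall into two sets, each shared by many other regions. We preprocess a shared set once and reuse the result.

The constant $\varepsilon$ is extremely small, and we make no practical claim. For $d\ge5$ we do not lower the exponent. We only extend the range of $n_p$ (Corollary 1) and identify an obstacle at $d=5$ (Theorem 1).

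### 1.2 Related work

Asudeh et al. [2] studied the design of fair linear scoring functions. Cai treated one group with ties [4], and then several groups with disparity minimization [5]. We use the observation of [5] that tied candidates with the same group memberships are interchangeable. We replace its backtracking by a standard dynamic program [16].

On the geometric side, Erickson [10] proved lower bounds for convex hull problems that are tight in odd dimensions and leave a gap in dimension four. Károlyi and Solymosi [12] studied the related problem of almost disjoint triangles in space. The closest work is by Nevo, Santos and Wilson [15]. They obtain $3$-spheres with $\Omega(n^2)$ non-simplicial facets by carving parallel staircases out of a grid, and convex $4$-polytopes with $\Omega(n^{3/2})$ such facets. Our Lemma 4 can be read as an obstruction to realizing such staircases convexly.

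Our sampling arguments follow Clarkson and Shor [8] and Matoušek [13]. Tabulating small subproblems by the signs of polynomials is a familiar device, used for example for algebraic 3SUM [3]. We do not use the recent subquadratic algorithm for 3SUM [1].

## 2 Preliminaries and problem definition

Each candidate $c$ has attributes $p(c)\in\mathbb R^d$ and belongs to some of the protected groups $\mathcal G_1,\dots,\mathcal G_{n_p}$, where $n_p\ge1$. Its *profile* is the set of those groups. A weight vector satisfies $w\ge0$ and $\|w\|_1=1$. A set $\tau$ of $k\ge1$ candidates is a *top-$k$ subset* of $w$ if $w\cdot p(c)\ge w\cdot p(c')$ for all $c\in\tau$ and $c'\notin\tau$. It is *fair* if $L_j\le|\tau\cap\mathcal G_j|\le U_j$ for every $j$.

**Problem 1 (Fair Top-$k$ Selection [5]).** Given the candidates, the bounds, a reference vector $w^o$, and a region $V$ defined by $l$ linear inequalities, find a weight vector $w\in V$ and a fair top-$k$ subset $\tau$ of $w$ with minimum cost $f(w)+\sum_{c\in\tau}e(c)$, or report that none exists. There are two objectives:

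- **$w$ difference:** $f(w)=\|w-w^o\|_1$ and $e=0$.
- **Utility loss:** $f=0$ and $e(c)=-w^o\cdot p(c)$.

We work in the real RAM, and $\tilde O$ hides factors polylogarithmic in $n$.

A *constraint* is an affine function $h$ on $\mathbb R^4$. It *cuts* a point $x$ if $h(x)<0$. It *conflicts* with a set if $h\le0$ somewhere on that set. For a simplex $\Delta$ and a set $H$ of constraints, let
$$P_\Delta(H)=\{x\in\Delta: h(x)\ge0\text{ for all }h\in H\}.$$
In general position this polytope is simple, and we name a face by the constraints that vanish on it. Thus $(a,c)$ is a $2$-face and $(a,b,c)$ is an edge. We use three standard facts.

- **(P1)** A polytope with $N$ facets has $O(N)$ faces in dimension at most three. In dimension four it has $O(N^2)$ faces and a triangulation of that size [17]. An arrangement of $N$ constraints in general position has $O(N^2y^2)$ vertices that are cut by at most $y\ge1$ of them [8].
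- **(P2)** The vertices of a polytope at which an affine function is positive induce a connected subgraph [17].
- **(P3)** Let $R$ consist of $m$ independent uniform draws from $H$, where $m,|H|\le n$. With probability at least $1-n^{-10}$, every point cut by no member of $R$ is cut by $\tilde O(|H|/m)$ members of $H$ [11].

## 3 Hardness

Finding $q$ collinear points among $n$ points in the plane takes $O(n^2)$ time, and its true complexity is posed as an open question in [18]. Cai [4] reduced the case $q=3$ to fair selection with $k=\Theta(n)$. In five dimensions a constant $k$ suffices.

**Theorem 1.** *For fixed $q\ge3$, deciding whether $q$ of $n$ distinct integer points are collinear reduces in linear time to $32$ instances of Problem 1 with $5n$ candidates, $d=5$, $k=q$ and $n_p=1$.*

*Proof.* Let $M\ge1$ bound the absolute values of the coordinates, and let $\eta=1/(100M^2)$. Each input point is a protected candidate. Its four translates by $(\pm\eta,0)$ and $(0,\pm\eta)$ are unprotected candidates. Give $(x,y)$ the attributes $(\pm x,\pm y,\pm x^2,\pm xy,\pm y^2)$, with one instance for each choice of signs, and require $q$ protected members.

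Some instance is feasible exactly when there is a polynomial $h$ of degree at most two that is nonpositive at $q$ input points, is nonnegative at all other candidates, and has nonconstant coefficients of $L_1$ norm one. If $q$ input points lie on a line $\ell=0$, a positive multiple of $\ell^2$ works.

Conversely, take such an $h$. Comparing a selected point with its translates shows that both partial derivatives there are at most $\eta$ in absolute value. Suppose three selected points are not collinear. Their two difference vectors form an integer matrix whose inverse has entries bounded by $2M$. The entries of the Hessian are then bounded by $8M\eta$, and the linear coefficients by $17M^2\eta$. The norm is at most $58M^2\eta<1$, a contradiction. ∎

**Remark 1.** Levels have quadratic size in both four and five dimensions. The next section uses a property special to four: the facets of a $4$-polytope have planar graphs.

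## 4 The small $k$ opportunity in four dimensions

Throughout this section, constraints and simplices are in general position.

### 4.1 Grids in simple polytopes

Let $P$ be a simple $4$-polytope in which some $2$-faces are *marked*. Let $\mu$ be the number of marked faces plus the number of edges that lie on no marked face.

A vertex has four edges, and any two of them span a $2$-face. Call the vertex *matched* if each of its edges lies on exactly one marked face. The marked faces then pair up its four edges. Call it *regular* if, in addition, its four unmarked $2$-faces are quadrilaterals. A *square* is an unmarked $2$-face whose vertices are all regular. The four unmarked faces at a regular vertex fit together like unit squares in the plane.

A square is *$\Lambda$-deep* if it is the centre of a $(2\Lambda+1)\times(2\Lambda+1)$ array of squares glued in this way, and every marked face at a vertex of the array has more than $2\Lambda+2$ vertices. The array is its *grid*. Each grid line is a simple path on the boundary of one marked face.

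**Lemma 1.** *$P$ has $O(\mu)$ irregular vertices and $O(\mu)$ triangular or pentagonal $2$-faces. All but $O(\mu\Lambda^3)$ vertices are regular and lie on four $\Lambda$-deep squares. Each vertex lies in the grids of $O(\Lambda^2)$ deep squares.*

*Proof.* Two $2$-faces with a common edge lie in a common facet. Within a facet, the adjacency graph of the marked faces is planar. So $O(\mu)$ edges lie on two or more marked faces, and $O(\mu)$ vertices are unmatched.

Let an unmarked face be the intersection of facets $F$ and $F'$. At a matched vertex, one of its two edges has its marked face in $F$, and the other has it in $F'$. An unmarked face of odd length therefore has an unmatched vertex. This bounds the triangles and pentagons.

The face numbers satisfy $f_1=2f_0$ and $f_2=f_0+f_3$. If $u$ edges lie on no marked face, the unmarked faces have total length at most $2f_1+u=4f_0+u$. There are at least $f_0-(\mu-u)$ of them. Hence
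$$\sum_{\phi\text{ unmarked}}(|\phi|-4)\le4\mu .$$
Only the $O(\mu)$ triangles contribute negatively. So the unmarked non-quadrilaterals have total length $O(\mu)$, and $O(\mu)$ vertices are irregular.

Call a vertex bad if it is irregular or lies on a marked face with at most $2\Lambda+2$ vertices. There are $O(\mu\Lambda)$ bad vertices. Grow an array around an unmarked face, one layer at a time. If the face is not deep, we reach a face with a bad vertex by a walk through squares that has at most $2\Lambda$ steps and changes direction at most once. These walks are reversible, and $O(\Lambda^2)$ of them start at any face. This gives the last two claims. ∎

A *band* is a maximal sequence of squares, each entered and left through opposite edges. It lies in one facet and runs between two marked faces of that facet. The two bands through a square $F\cap F'$ lie in $F$ and $F'$ respectively.

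Split every band with at least $\Lambda$ squares into *pieces* of between $\Lambda/2$ and $\Lambda$ consecutive squares. If $P$ has $N$ facets, there are $O(N^2/\Lambda)$ pieces. A deep square lies in two pieces, both inside its grid.

A square is a *turn* of a constraint $h$ if $h$ cuts one or three of its vertices. Adding $h$ to $P$ changes a turn into a triangle or pentagon with an edge on $h$.

**Lemma 2.** *If $h$ cuts a vertex of a deep square $\phi$ and has no turn in its grid, then $h$ cuts a vertex of every square in one of the two pieces through $\phi$.*

*Proof.* Every square of the grid has an even number of cut vertices. So the indicator of the cut vertices has the form $\alpha(i)+\beta(j)$ modulo two. If neither $\alpha$ nor $\beta$ were constant, $h$ would cut exactly two opposite corners of some convex quadrilateral, which is impossible. Hence $h$ cuts a whole grid line through a vertex of $\phi$. ∎

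Call a set of constraints *flat in $\Delta$* if no four of its hyperplanes meet in $\Delta$.

**Lemma 3.** *Let $X$ and $Y$ be disjoint sets of at most $m$ constraints, each flat in $\Delta$. In $P_\Delta(X\cup Y)$, mark every $2$-face except those of the form $(x,y)$ with $x\in X$ and $y\in Y$. Then $\mu=O(m)$, and every regular vertex lies on two constraints from each set.*

*Proof.* Every edge lies on a marked face, and $O(m)$ faces lie on $\partial\Delta$. All vertices of $P_\Delta(X)$ lie on $\partial\Delta$, so that polytope has $O(m)$ faces. This bounds the faces $(x,x')$, and the same argument bounds the faces $(y,y')$. Finally, four unmarked faces at a vertex require two constraints from each set. ∎

We always use this marking for two flat sets. In a grid, the columns are labelled by distinct members of $X$ and the rows by distinct members of $Y$. The grid line between rows $y$ and $y'$ lies on the face $(y,y')$.

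### 4.2 The case of three flat sets

Call a set of edges a *packing* if no two of them lie on a common $2$-face. Equivalently, their triples of constraints pairwise share at most one member.

**Lemma 4.** *Let $A,B,C$ be disjoint sets of at most $m$ constraints, each flat in $\Delta$. Every packing $T$ of edges $(a,b,c)\in A\times B\times C$ of $P_\Delta(A\cup B\cup C)$ has size $O(m^{2-1/17})$.*

*Proof.* Put $s=\lceil m^{1/17}\rceil$, $\Lambda=s^3$, $P_1=P_\Delta(A\cup C)$ and $P_2=P_\Delta(A\cup B)$. In both polytopes $A$ labels the columns. A triple $(a,b,c)\in T$ *occupies* the face $\phi_1=(a,c)$ of $P_1$ and the face $\phi_2=(a,b)$ of $P_2$. No constraint cuts all vertices of an occupied face.

We list five properties, each of which fails for only $O(m^2/s)$ triples. We then show that no triple has all five.

**(i)** *Both $\phi_1$ and $\phi_2$ are $\Lambda$-deep.* This follows from Lemmas 1 and 3.

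**(ii)** *The face $(b,c)$ has at most $s$ edges in each of $P_\Delta(A\cup C\cup\{b\})$ and $P_\Delta(A\cup B\cup\{c\})$.* Indeed, the added facet has $O(m)$ edges in each case.

**(iii)** *The row of each $\phi_i$ has more than $s$ occupied squares within distance $s^2$ on each side of $\phi_i$.* Split the bands that contain deep squares into $O(m^2/s^2)$ runs of length at most $s^2$. Only the first and last $s+1$ occupied squares of a run can fail.

For the next property, fix $b$. The edges $(a',b,c')$ of $P_\Delta(A\cup C\cup\{b\})$, with $a'\in A$ and $c'\in C$, form disjoint paths and cycles of total length $O(m)$. In a grid of $P_1$, such a curve steps from square to adjacent square.

If a curve meets a deep square and has fewer than $\Lambda$ edges, it closes up inside that square's grid. The edges it crosses then separate the graph of $P_1$. By (P2) applied to $b$ and $-b$, it is the only curve of $b$. We can therefore split the curves of $b$ that meet deep squares into $O(m/\Lambda)$ *arcs* of at most $\Lambda$ edges.

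**(iv)** *The arc through $(a,b,c)$ contains at least $2s^2+2$ triples of $T$ in rows above $c$, and as many below $c$, left of $a$, and right of $a$.* The triples on this arc occupy distinct rows and distinct columns of one grid. So $O(s^2)$ triples fail on each arc.

**(v)** *The columns visited by this arc are also columns of the grid of $\phi_2$, in the same order up to reflection.*

A member of $B$ that cuts a vertex of the grid of $\phi_1$ crosses an edge of that grid, because $\phi_1$ is occupied. Each member of $B$ crosses $O(m)$ edges of $P_1$. So for all but $O(m^2/s)$ triples, at most $s\Lambda^2$ members of $B$ cut a vertex of this grid.

Form $B'$ by keeping each member of $B$ independently with probability $\rho=1/(10s\Lambda^2)$. Given $b\in B'$, with probability at least $9/10$ no other member of $B'$ cuts a vertex of the grid. The polytope $P'=P_\Delta(A\cup B')$ always has $O(m\Lambda^3)$ unmarked faces that are not deep. So for all but $O(m\Lambda^3/\rho)=O(m^2/s)$ triples, the face $(a,b)$ is deep in $P'$ with conditional probability at least $1/2$.

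Fix an outcome with both properties. Consecutive columns $a',a''$ visited by the arc give an edge $(a',a'',b)$ of $P'$. So do consecutive columns of the grid of $\phi_2$. In $P'$, each square $(a',b)$ in the row of $(a,b)$ has exactly two edges of this form. Both sequences of columns must follow that row, which proves (v).

**The contradiction.** Suppose $(a,b,c)$ has all five properties. Number the columns $a_i$ with $a_0=a$, and put $W=\{a_i:|i|\le s^2\}$. Let $c_-$ and $c_+$ be the rows next to $c$ in $P_1$.

An occupied square of row $c$ with a vertex cut by $b$ contributes an edge to the face $(b,c)$. By (ii) and (iii), on each side of $\phi_1$ and within distance $s^2$, the row has a square with no vertex cut by $b$. These two squares separate the vertices between them from the rest of the graph of the facet $c$. Moreover, $b$ cuts a vertex of $\phi_1$. By (P2), every vertex of the facet $c$ that is cut by $b$ lies between columns $a_{-s^2}$ and $a_{s^2}$ in this row. The same holds in $P_2$ with $b$ and $c$ exchanged.

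Let $G$ be the adjacency graph of the $2$-faces of the facet $b$ of $P_\Delta(A\cup C\cup\{b\})$. Name each $2$-face by its other constraint. Then $G$ is the graph of a simplicial $3$-polytope, so it is a planar triangulation. The columns visited by the arc form a path in $G$, which contains $W$ by (iv). The rows visited form a path through $c_-,c,c_+$. By (iv) again, a visited row above $c$ is adjacent to a visited column $q\notin W$, and a visited row below $c$ is adjacent to a visited column $q'\notin W$.

The neighbours of $c$ in $G$ form a cycle within $W\cup\{c_-,c_+\}$. On this cycle $c_-$ and $c_+$ are not consecutive, since all vertices of the facet $c$ that $b$ cuts are regular. So each of the two paths from $c_-$ to $c_+$ on the cycle contains a member of $W$. Joining these two members through $c$ and along $W$ gives a cycle that separates $c_-$ from $c_+$. Consequently,
$$W\cup\{c\}\text{ separates }q\text{ from }q'\text{ in }G.\tag{1}$$

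Now consider $P_2$. The constraint $c$ cuts a vertex $v$ of $\phi_2$, which lies on a marked polygon $(b,b')$. By (v), the members of $W$ are consecutive sides of this polygon, and $q,q'$ are other sides. Use homogeneous coordinates, so that constraints are linear on $\mathbb R^5$. Choose $u\ne0$ in the span of the polygon with $a_{-s^2}(u)=a_{s^2}(u)=0$. In the dual polygon, $u$ is a line through two nonadjacent vertices. We can therefore choose its sign so that $a_i(u)<0$ for $|i|<s^2$, while $q(u),q'(u)>0$.

Let $z_-$ and $z_+$ be the outer endpoints of the sides $a_{-s^2}$ and $a_{s^2}$. Neither is cut by $c$. Write $v=\alpha z_-+\beta z_++\zeta u$. Evaluating $a_{\pm s^2}$ gives $\alpha,\beta\ge0$, and evaluating $a_0$ gives $\zeta\ge0$. Since $c(v)<0$, we get $c(u)<0$.

Finally, $b(u)=0$, so $u$ defines an affine function on the dual $3$-polytope whose graph is $G$. This function is positive at $q$ and $q'$ and nonpositive on $W\cup\{c\}$. By (P2), that contradicts (1). ∎

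### 4.3 The general case

**Theorem 2.** *Let $\gamma=10^{-18}$. Every packing of edges in a simple $4$-polytope with $n$ facets has size $O(n^{2-\gamma})$.*

By duality, this is the statement about triangles in the abstract. Restricting a large packing to three flat sets would lose too many triples. We use it instead to construct a new packing on three small flat sets.

*Proof.* Perturb the facets into general position. Put
$$I=2\cdot10^8,\qquad t=n^{1/(2I)},\qquad E=t^{1/2000},\qquad D=t^{1/(2I)},\qquad n_i=n/t^i .$$
Then $D\ge n^\gamma$ and $E\ge D^2$. We omit roundings and take $n$ large.

Under a random three-colouring of the facets, an expected $2/9$ of the triples receive all three colours. So it suffices to rule out a packing $T$ with $|T|\ge n^2/D$ whose triples $(a,b,c)$ have colours $1,2,3$ in that order. We may discard any $\tilde O(n^2/D^2)$ triples. Represent each triple by a point in the relative interior of its edge.

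**Step 1: cells.** We build nested simplices, called cells, at levels $0,\dots,I$. Each cell of level $i$ conflicts with at most $n_i$ constraints. Level $0$ is one simplex containing the polytope. To refine a cell $\Delta$, choose a set $R$ of $\tilde O(t)$ of its conflicting constraints by (P3), and triangulate $P_\Delta(R)$. This gives $\tilde O(t^2)$ *children*.

By (P1), the boundary of a level-$i$ cell meets $O(n_i)$ edges of the polytope. Discard the triples whose points lie on these boundaries, which is $\tilde O(n^{3/2})$ triples in all. Before refining further, shrink the children slightly so that they are disjoint and in general position. From now on $T$ denotes the triples that remain. A level-$i$ cell holds at most $n_i^2$ triples, and at most $n_i$ with any given constraint.

**Step 2: classes and a stable level.** Put two constraints of colour $1$ in the same *class* if they conflict with the same cells of level $10$. Do the same for colour $3$. For colour $2$, use level $1000$. Affine functions on $\mathbb R^4$ have $O(N^4)$ sign patterns on $N$ points. So there are at most $t^{90}$ classes of each of the colours $1$ and $3$, and at most $t^{9000}$ of colour $2$.

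Write $X[\Delta]$ for the members of $X$ that conflict with $\Delta$. Write $T(\cdots)$ for the triples of $T$ that have the listed cell, classes and constraints. A triple $(a,b,c)$ with classes $\mathbf A,\mathbf B,\mathbf C$ and cells $\Delta_i$ defines five sequences in $(0,1]$, indexed by $i$:
$$\frac{|X[\Delta_i]|}{n_i}\quad(X=\mathbf A,\mathbf B,\mathbf C),\qquad
\frac{|T(\Delta_i,\mathbf A,b,\mathbf C)|}{n_i},\qquad
\frac{|T(\Delta_i,\mathbf A,\mathbf B,\mathbf C)|}{n_i^2}.$$
These are not recomputed after later discards. All but $\tilde O(n^2/D^2)$ triples have the following three properties.

**(T1)** *Each sequence starts at $t^{-10^4}$ or more, and each term is at least $D^{-2}$ times the preceding one.*

The first part holds because there are at most $t^{9180}$ triples of classes. For the second, the values in a cell sum to at most one over the choices of classes, with $b$ fixed in the fourth sequence. So each level-$i$ cell holds $O(n_i^2/D^2)$ triples that fail at that level.

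**(T2)** *If $X$ is one of the triple's classes, defined at level $i$, and $j\ge1000$, then fewer than $t^{2-i}|X[\Delta_j]|^4$ quadruples from $X$ meet in $\Delta_j$.*

Since $X[\Delta_i]=X$, property (T1) gives $|X[\Delta_j]|\ge|X|t^{i-1-j}$. Consider the violating level-$j$ cells with $y\le|X[\Delta_j]|<2y$. Their arrangement vertices are cut by fewer than $2y$ members of $X$. By (P1) there are $O(|X|^2t^{i-2}/y^2)$ such cells. Each holds at most $2yn_j$ triples that use $X$. Summing over dyadic $y$ gives $O(|X|n/t)$ triples, and summing over classes gives $O(n^2/t)$.

**(T3)** *For each $j<I$:*

- *$|T(\Delta_j,\mathbf A,\mathbf B,\mathbf C)|\ge t^{-181}|\mathbf B[\Delta_j]|\,n_j$;*
- *$b$ conflicts with at most $Et$ children of $\Delta_j$;*
- *any two of $a,b,c$ conflict with fewer than $E$ common cells of level $j+1$.*

Summing over cells and classes shows that the first condition fails for $\tilde O(n^2/t)$ triples. In each cell, $\tilde O(n_j/E)$ constraints violate the second. The cells of one level conflict with $\tilde O(n^2)$ pairs in total, so $\tilde O(n^2/E)$ pairs violate the third.

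By (T1), each sequence rises by a factor above $E$ at most $2000\cdot10001$ times. So each remaining triple has a level $j\in[1000,I)$ at which none of its five sequences rises by more than $E$ from $j$ to $j+1$. Fix one $j$ that serves $\Omega(n^2/D)$ triples, and keep only those.

**Step 3: a turn near almost every triple.** Put $m=tE^2$ and $\Lambda=E^5$. Consider each level-$j$ cell $\Delta$ and each pair $\mathbf A,\mathbf C$ used by a kept triple in $\Delta$. Let $A=\mathbf A[\Delta]$ and $C=\mathbf C[\Delta]$. Both have size at least $t^{10}$ by (T1). Let $S$ consist of $m$ independent uniform draws from each, and put $Q=P_\Delta(S)$.

Call a child $\Delta'$ *balanced* if $|A[\Delta']|\le E|A|/t$ and $|C[\Delta']|\le E|C|/t$. Every kept triple with this cell and these classes lies in a balanced child.

Choose $(a,c)$ uniformly from $A\times C$. By (T2) and (P3), the following hold except with probability $O(1/t)$:

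- neither $a$ nor $c$ is in $S$;
- both colour sets of $S\cup\{a,c\}$ are flat in $\Delta$;
- each point of $Q$ conflicts with an $\tilde O(1/m)$ fraction of $A$ and of $C$.

The estimates below are restricted to this event.

Suppose $a$ and $c$ are both nonpositive at a point of a polytope $Q'\subseteq Q$. Unless $Q'$ is a point, they are both nonpositive at a point of an edge of $Q'$: move within faces, keeping $a$ constant and not increasing $c$. Each then conflicts with an endpoint of that edge. So if $Q'$ has $N$ edges,
$$\Pr_{a,c}[\,a\le0\text{ and }c\le0\text{ at some point of }Q'\,]=\tilde O((N+1)/m^2).\tag{2}$$

We claim that each of the following events has probability $\tilde O(1/E)$.

**(a)** *The plane $a=c=0$ meets a $2$-face of $Q$ that is not a deep square.*

If the face is marked, then $a$ and $c$ lie on a common irregular vertex of $P_\Delta(S\cup\{a,c\})$. There are $O(m)$ such vertices. By symmetry among the $(m+1)^2$ pairs of draws, this has probability $O(1/m)$. The unmarked faces that are not deep have $O(m\Lambda^3)$ edges in total, so (2) handles them.

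**(b)** *The plane meets a deep square whose grid contains a turn of $a$ or of $c$.*

The polytope $P_\Delta(S\cup\{c\})$ has $O(m)$ triangles and pentagons. By symmetry, $c$ has $O(1)$ turns in $Q$ on average. Each lies in $O(\Lambda^2)$ grids, and $a$ conflicts with a given square with probability $\tilde O(1/m)$. The argument for turns of $a$ is the same.

**(c)** *The boundary of a balanced child meets $Q\cap\{a=c=0\}$, or meets a square that the plane meets.*

A balanced child conflicts with $O(E^3)$ members of $S$ on average. So its five facets meet $Q$ in polytopes with $O(E^3)$ faces, and they meet $O(E^3)$ squares. By (2), the probability is $\tilde O(t^2E^3/m^2)=\tilde O(1/E)$.

Call a piece *short* if fewer than $E$ children contain one of its squares.

**(d)** *One of $a,c$ cuts a vertex of every square of a short piece, and the other conflicts with a balanced child that contains a square of that piece.*

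Summing over pieces and children bounds the probability by
$$\tilde O\Big(\frac{m^2}{\Lambda}\cdot\frac1m\cdot E\cdot\frac Et\Big)=\tilde O(1/E).$$

The sum of $|A||C|$ over all cells and pairs of classes is $\tilde O(n^2)$, and a pair $(a,c)$ belongs to at most one triple. We can therefore fix all the samples so that only $\tilde O(n^2/E)$ kept triples meet any of these exceptions. Discard those triples.

Let $(a,b,c)$ survive, and let $\Delta'$ be its child. By (c), the polygon $Q\cap\{a=c=0\}$ lies in $\Delta'$. The constraint $b$ vanishes at a point of this polygon, so it cuts one of its vertices. That vertex lies on a $2$-face $\phi$ of $Q$. By (a) and (c), $\phi$ is a deep square contained in $\Delta'$. Each of $a,b,c$ cuts a vertex of $\phi$.

Suppose $b$ has no turn in the grid of $\phi$. By (b) and Lemma 2, two of $a,b,c$ each cut a vertex of every square of the same piece through $\phi$. One of the two is $a$ or $c$, so the piece is not short by (d). The two constraints then conflict with at least $E$ common children, contrary to (T3). Hence **$b$ has a turn in the grid of $\phi$.**

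**Step 4: a new packing.** The survivors may be a small part of $T$ if $|T|$ is much larger than $n^2/D$, so assume from the outset that $|T|=\Theta(n^2/D)$. They then form a constant fraction of $T$. Choose $(\Delta,\mathbf A,\mathbf B,\mathbf C)$ so that a constant fraction of $T(\Delta,\mathbf A,\mathbf B,\mathbf C)$ survives. Remove each $b$ for which less than half that fraction of $T(\Delta,\mathbf A,b,\mathbf C)$ survives, and call the remaining survivors $T'$.

By the choice of $j$, a uniform triple of $T'$ lies in any given child with probability $O(E/t^2)$. Conditioned on its constraint $b$, this probability is $O(E/t)$.

Say that $b$ *disturbs* a child if it cuts a vertex in the grid of a deep square of $Q$ contained in that child. Then $b$ conflicts with the child or crosses an edge of that grid. By (T3) and (P1), each $b$ occurring in $T'$ disturbs $O(Et+m\Lambda^2)=O(tE^{12})$ children.

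Draw $N=t/E^{14}$ independent uniform triples from $T'$, and let $B=\{b_1,\dots,b_N\}$ be their constraints of colour $2$. By (T3), each value has probability $O(t^{181}/|\mathbf B[\Delta]|)$. By (T2), $B$ fails to be flat in $\Delta$ with probability $O(N^4t^{724-998})=o(1)$. The child of the $i$th triple is disturbed by another draw with probability $O(NE^{13}/t)=o(1)$.

Count the pairs $(i,\Delta')$ such that $\Delta'$ holds a triple of $T'$ with constraint $b_i$ and no other draw disturbs $\Delta'$. Given $b_1,\dots,b_N$, the $i$th triple lies in each child with probability $O(E/t)$. So some outcome has a flat $B$ and $\Omega(Nt/E)$ such pairs.

For each pair, Step 3 supplies a turn $(a',c')$ of $b_i$ in $Q$, no vertex of which is cut by another draw. Thus $(a',b_i,c')$ is an edge of $P_\Delta(S\cup B)$. A given square arises from one index $i$ and $O(\Lambda^2)$ children. We obtain $\Omega(t^2/E^{25})=\Omega(m^2/E^{29})$ edges with distinct pairs $(a',c')$.

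By Lemma 3, $O(m/E^{30})$ members of $S$ lie on more than $E^{30}$ marked faces of $Q$. Delete the $O(m^2/E^{30})$ edges that use them. At a turn $(a',c')$, the hyperplane of $b_i$ crosses an edge of a marked face of $a'$ and an edge of a marked face of $c'$. It crosses at most two edges of any polygon. So each pair $(a',b_i)$ or $(b_i,c')$ occurs $O(E^{30})$ times.

Greedy selection now gives a packing of size $\Omega(m^2/E^{59})=\Omega(m^{1.97})$ on three flat sets of size at most $m$. This contradicts Lemma 4. ∎

## 5 A subquadratic algorithm

Let $d=4$. Represent a weight vector and a score threshold $\lambda$ by the point $x=(w_1,w_2,w_3,\lambda)$. Identify each candidate $c$ with the constraint $h_c(x)=\lambda-w\cdot p(c)$.

A subset $\tau$ of a set $X$ of candidates is *consistent with $x$* if $h_c(x)\le0$ on $\tau$ and $h_c(x)\ge0$ on $X\setminus\tau$. The top-$k$ subsets of $w$ are exactly the $k$-subsets of the full set that are consistent with $x$ for some $\lambda$. Fix a simplex $\Delta_0$ containing every $x$ with a valid weight vector and with $\lambda$ between the smallest and largest attribute values.

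The *count vector* of a subset records its size and its number of members in each group. Subsets of size at most $k$ have at most $Z=(k+1)^{n_p+1}$ count vectors.

### 5.1 Evaluating points and sharing work

We use the following result on halfspace emptiness [7, 13]. For fixed $d\ge2$ and $\xi>0$, a set of $N$ affine functions on $\mathbb R^d$ can be preprocessed in expected time $O(N^{\lfloor d/2\rfloor+\xi})$. One can then test in polylogarithmic time whether any of them is negative, or whether any is nonpositive, at a query point.

**Lemma 5.** *Let $1\le g\le n$. After $O(n^{2+\xi}/\sqrt g)$ expected preprocessing time, the candidates that cut a point $x$ can be listed with delay $\tilde O(\sqrt g)$. A cheapest fair $k$-subset consistent with $x$, if one exists, can be found in time $\tilde O(\sqrt g)Z^{O(1)}$.*

*Proof.* Order the candidates by profile and then by $e(c)$; this initial sort takes $\tilde O(nn_p)$ time, which we charge separately. Split the list into $\sqrt g$ equal blocks. On each block, build a balanced tree with an emptiness structure at every node. From any position, we can then find the next candidate with $h_c(x)<0$, or with $h_c(x)\le0$, in $\tilde O(\sqrt g)$ time.

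Candidates with $h_c(x)<0$ must be selected, so we stop if there are more than $k$. Among candidates with $h_c(x)=0$, only the $k$ cheapest of each profile are needed. Process these at most $k2^{n_p}$ candidates one by one, keeping the cheapest subset for each count vector. ∎

**Lemma 6.** *There is a constant $\kappa$ such that every set $X$ of candidates admits a table for the following queries. A query is a simplex $\sigma$, of any dimension, on which no $w_i-w_i^o$ takes both signs. For each attainable count vector, the table returns a point $x\in\sigma$ at which a consistent subset of $X$ with that count vector has minimum cost. Each query takes $\tilde O(Z)$ time, apart from a total overhead of $(|X|+2)^\kappa Z^{O(1)}$.*

*Proof.* On $\sigma$, the function $f$ is one of at most $16$ fixed affine functions. For a fixed subset, the minimum is attained at the unique common point of $i$ hyperplanes of $X$ and the affine hull of an $i$-face of $\sigma$, for some $i\le4$. There are $O((|X|+2)^4)$ descriptions of such points.

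Since $f=0$ or $e=0$, the best description for each count vector is determined by three things:

- which descriptions give a unique point of $\sigma$;
- the signs of the members of $X$ at these points;
- the order of the values of $f$ at these points.

By Cramer's rule, these are determined by the signs of polynomially many bounded-degree polynomials in the coordinates of the vertices of $\sigma$. Treating each monomial as a variable turns the polynomials into hyperplanes in a space of constant dimension. After polynomial preprocessing, the face of their arrangement that contains a query can be found in logarithmic time [14].

When a face is first reached, solve the query by trying every description and running the dynamic program of Lemma 5. Store the best descriptions for later queries in that face. ∎

### 5.2 The algorithm

Put $g=n^\delta$, $r=\lceil n/g\rceil$ and $\Lambda=\lceil g^{\kappa+4}\rceil$. Choose the constant $\delta>0$ small enough that $g^4\Lambda^3=O(r^{\gamma/2})$. Assume for now that $k\le g/16$.

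**Ties.** Steps 1–3 use symbolically perturbed constraints [9]. Every coefficient receives an independent infinitesimal, with a dominant increase in the constant term. This gives general position and does not change which candidates cut a real point. Step 4 and the tables use the original constraints, so ties are treated exactly.

**Step 1: cells.** Draw $r$ independent uniform candidates $R$, and construct $P=P_{\Delta_0}(R)$. In each face, choose a *centre* by averaging one vertex and its neighbours in that face. The centres along each chain
$$v\subset\text{edge}\subset\phi\subset F\subset P$$
span a simplex, which we call a cell. These $O(r^2)$ cells triangulate $P$. By Lemma 5, compute for each cell the *list* of candidates that cut one of its vertices. By (P3), all lists have size $\tilde O(g)$ with high probability.

**Step 2: shared sets.** Mark the $2$-faces of $P$ that have more than $r^{\gamma/2}$ edges, and form the pieces. A piece $\pi$ lies in one facet and runs between two marked faces. Let $X_\pi$ consist of the candidates that cut a vertex of its first square, or the centre of one of those three faces, or the centre of $P$. Then $|X_\pi|=\tilde O(g)$. Create a table for each $X_\pi$ and one for the empty set.

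For the cell of the chain above, let $\psi=\phi$ if $\phi$ is unmarked. Otherwise let $\psi$ be the other $2$-face of $F$ on the chain's edge. Call the cell *good* if $\psi$ lies in a piece $\pi$ of a band in $F$ and in a second piece $\pi'$, and the cell's list is contained in $X_\pi\cup X_{\pi'}$.

Put $X=X_{\pi'}$ for a good cell and $X=\emptyset$ for any other cell. Let $Y$ be the cell's list with $X$ removed.

**Step 3: refinement.** In each cell $\Delta$, draw $\lfloor|Y|/(8k)\rfloor$ independent uniform members $R'$ of $Y$. Construct $P_\Delta(R')$ and triangulate it as in Step 1. For each resulting simplex, list the members of $Y$ that cut one of its vertices, using the structure of Lemma 5 built on $Y$. These lists have size $\tilde O(k)$ with high probability.

**Step 4: evaluation.** Replace the vertices of each simplex from Step 3 by their limits as the perturbation vanishes. Cut their convex hull by the hyperplanes of the candidates listed in Step 3, the hyperplanes defining $V$, and the hyperplanes $w_i=0$ and $w_i=w_i^o$. Triangulate the result.

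For every simplex $\sigma$ obtained, of any dimension, whose weights are valid and lie in $V$, query the table of $X$. Evaluate each returned point on the full candidate set by Lemma 5. Output the best solution found.

### 5.3 Runtime analysis

**Lemma 7.** *The expected number of cells that are not good is $O(g\Lambda^3r^{2-\gamma/2})$.*

*Proof.* Take any simple $4$-polytope with at most $r+6$ facets, marked as in Step 2. It has $O(r^{2-\gamma/2})$ marked faces. An edge on no marked face shares a $2$-face with at most $3r^{\gamma/2}$ edges. By greedy selection and Theorem 2, there are $O(r^{2-\gamma/2})$ such edges. So Lemma 1 applies with $\mu=O(\mu_0)$, where $\mu_0=r^{2-\gamma/2}$.

Add one more uniform draw to $R$. The resulting polytope has $O(\mu_0)$ triangles and pentagons. By symmetry, the new draw has $O(\mu_0/r)$ turns in $P$ on average. All candidates together therefore have $O(g\mu_0)$ turns in expectation.

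Each vertex and each square is associated with $O(1)$ cells. Hence, for all but an expected $O(\mu_0\Lambda^3+g\mu_0\Lambda^2)$ cells, $\psi$ is a deep square whose grid contains no turn of any candidate.

Such a cell is good. A candidate that cuts a point of $\psi$ belongs to $X_\pi\cup X_{\pi'}$ by Lemma 2. Each vertex of the cell outside $\psi$ is the centre of $P$, of $F$, or of a marked face bordering $\pi$. A candidate that cuts one of these belongs to $X_\pi$. ∎

**Theorem 3.** *There is an absolute constant $\varepsilon>0$ such that, for $d=4$ and either objective, Fair Top-$k$ Selection can be solved with probability at least $1-1/n$ in time*
$$O(n^{2-\varepsilon})\,(k+l)^{O(1)}\,(k+1)^{O(n_p)}.$$
*In particular, the time is $n^{2-\varepsilon+o(1)}$ when $k$ and $l$ are polylogarithmic and $n_p=o(\log n/\log\log n)$.*

*Proof.* **Correctness.** Every solution found is feasible. Suppose that a solution exists, and fix an optimal pair $(x^*,\tau^*)$ with $x^*\in\Delta_0$. At most $k$ candidates cut $x^*$. The sample $R$ contains one of them with probability at most $kr/n\le1/8$. If it does not, fix a cell containing $x^*$. That cell's sample $R'$ contains one with probability at most $1/8$.

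If neither event occurs, $x^*$ lies in a simplex of Step 3, and hence in its limit. So $x^*$ lies in the relative interior of a simplex $\sigma$ queried in Step 4.

No candidate outside $X$ takes both signs on $\sigma$. Those listed in Step 3 were used to cut the simplex, and all others are nonnegative on it. Consequently, the members of $\tau^*\setminus X$ are nonpositive on all of $\sigma$, and the other candidates outside $X$ are nonnegative on all of $\sigma$.

For the count vector of $\tau^*\cap X$, the table returns a point $x\in\sigma$. Some consistent subset $\tau'\subseteq X$ has that count vector, and $(x,\tau')$ costs no more than $(x^*,\tau^*\cap X)$. Then $(\tau^*\setminus X)\cup\tau'$ is a fair $k$-subset consistent with $x$, and it has optimal cost. Evaluating $x$ finds an optimum.

**Running time.** A simple $4$-polytope with $N$ constraints and $M$ faces can be constructed in $\tilde O(N+M)$ time [6]. Assume that the bounds from (P3) hold.

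A cell that is not good produces $\tilde O(g^2)$ simplices in Step 3. By Lemma 7 and the choice of $\delta$, these cells produce $\tilde O(r^2)$ simplices in expectation.

In a good cell, $Y\subseteq X_\pi$. The polytope $P_\Delta(R')$ has $\tilde O(g)$ vertices on $\partial\Delta$ by (P1). Each of its other vertices is a vertex of the arrangement of $X_\pi$. That arrangement has $\tilde O(g^4)$ vertices, and each is interior to at most one cell. There are $O(r^2/\Lambda)$ pieces. The good cells therefore produce
$$\tilde O\big(r^2g+r^2g^4/\Lambda\big)=\tilde O(r^2g)$$
simplices in total.

Each simplex costs $\tilde O(\sqrt g)(k+l)^{O(1)}Z^{O(1)}$ in Steps 3 and 4. The lists of Step 1 and the structures on the sets $Y$ cost $\tilde O(r^2g^{3/2+\xi})$. The tables cost $\tilde O(r^2g^\kappa/\Lambda)Z^{O(1)}$. Adding the global preprocessing gives
$$\tilde O\big(n^{2+\xi}/\sqrt g\big)\,(k+l)^{O(1)}Z^{O(1)}.$$

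Take $\xi=\delta/10$ and $\varepsilon=\delta/3$. Abort a run that exceeds a large constant multiple of this bound. By Markov's inequality, a run still succeeds with probability at least $1/2$. Return the best result of $O(\log n)$ runs.

Finally, if $k>g/16$, then $n=O(k^{1/\delta})$. In that case apply Step 4 directly to $\Delta_0$, with all candidates listed and $X=\emptyset$. This stays within the stated bound. ∎

The treatment of groups and ties does not depend on the dimension.

**Corollary 1.** *For all fixed $d\ge2$ and $\xi>0$, Fair Top-$k$ Selection can be solved with probability at least $1-1/n$ in time $O(n^{\lfloor d/2\rfloor+\xi})(k+l)^{O(1)}(k+1)^{O(n_p)}$.*

*Proof.* Run Steps 3 and 4 in $\mathbb R^d$ on the single cell $\Delta_0$, with $X=\emptyset$, with $Y$ the full candidate set, and with $g=1$ in Lemma 5. The triangulation has $O(n^{\lfloor d/2\rfloor})$ simplices and can be built in expected time $\tilde O(n^{\lfloor d/2\rfloor})$ [8]. The rest of the proof is unchanged. ∎

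## 6 Conclusion

With four attributes and small $k$, an optimal fair scoring function can be found polynomially faster than the top-$k$ subsets can be listed in the worst case. The reason is that large $4$-polytopes are mostly grids, whose rows and columns allow work to be shared.

We have not optimized the exponent, and finding its true value is open. So is the question of whether $\lfloor d/2\rfloor$ can be lowered for $d\ge5$. For $d=5$, Theorem 1 shows that this would give a truly subquadratic algorithm for finding any fixed number of collinear points.

## References

1. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
2. A. Asudeh, H. V. Jagadish, J. Stoyanovich and G. Das. Designing fair ranking schemes. *SIGMOD*, 2019.
3. L. Barba, J. Cardinal, J. Iacono, S. Langerman, A. Ooms and N. Solomon. Subquadratic algorithms for algebraic 3SUM. *Discrete Comput. Geom.* 61, 2019.
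4. G. Cai. Finding a fair scoring function for top-$k$ selection: From hardness to practice. arXiv:2503.11575, 2025.
5. G. Cai. Generalizing fair top-$k$ selection: An integrative approach. arXiv:2603.04689, 2026.
6. T. M. Chan, J. Snoeyink and C.-K. Yap. Primal dividing and dual pruning: Output-sensitive construction of four-dimensional polytopes and three-dimensional Voronoi diagrams. *Discrete Comput. Geom.* 18, 1997.
7. K. L. Clarkson. A randomized algorithm for closest-point queries. *SIAM J. Comput.* 17, 1988.
8. K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* 4, 1989.
9. H. Edelsbrunner and E. P. Mücke. Simulation of simplicity. *ACM Trans. Graph.* 9, 1990.
10. J. Erickson. New lower bounds for convex hull problems in odd dimensions. *SIAM J. Comput.* 28, 1999.
11. D. Haussler and E. Welzl. $\varepsilon$-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.
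12. G. Károlyi and J. Solymosi. Almost disjoint triangles in 3-space. *Discrete Comput. Geom.* 28, 2002.
13. J. Matoušek. Reporting points in halfspaces. *Comput. Geom.* 2, 1992.
14. S. Meiser. Point location in arrangements of hyperplanes. *Inform. and Comput.* 106, 1993.
15. E. Nevo, F. Santos and S. Wilson. Many triangulated odd-spheres. arXiv:1408.3501, 2014.
16. C. H. Papadimitriou. On the complexity of integer programming. *J. ACM* 28, 1981.
17. G. M. Ziegler. *Lectures on Polytopes*. Springer, 1995.
18. Fine-grained complexity of finding collinear points and arithmetic progressions. arXiv:2612.35694, 2026.
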